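# Split-Merge on Filled Spectra: A Sharp Ceiling on the Speed-Up over the Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Split-Merge algorithm of Liu, Song, and Xia computes the dominant eigenvector of a positive semidefinite matrix with an adaptive quadratic filter. Its speed has been attributed to spectral peeling, in which the root of the filter moves through the spectrum. We determine how much this gains on large matrices whose normalized spectra have a limiting law with no atom at $1$ and a density locally bounded below on $(1/3,1)$. We work in exact arithmetic, with safeguard parameter at most $10^{-3}$. From a Gaussian start, the root locks into a two-cycle and the algorithm becomes a time change of the power method. The ratio of their matrix-vector product counts converges in probability to a constant $S$, uniformly over all target accuracies in $(0,1]$ and with no assumption on the spectral gap. For every such law, $2+\sqrt2\le S\le S_*=6.328\ldots$, where $S_*$ is an explicit algebraic number. Every value strictly between these bounds occurs. The main tool is a stability theorem for the two-cycles that is uniform in the dimension and the gap and includes the marginally stable cycle.

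## 1. Introduction

The power method approximates the dominant eigenvector of a symmetric positive semidefinite (PSD) matrix $\boldsymbol A$ by $\boldsymbol A^k\boldsymbol x_0$. It is slow when eigenvalues accumulate at the top of the spectrum, as they do for large sample covariance matrices without a strong spike. In this regime the Lanczos method gains an unbounded factor. We ask how much is gained by a recent difference-based alternative.

**The Split-Merge Algorithm.** Liu, Song, and Xia [10] minimize Auchmuty's function $\|\boldsymbol x\|^2-(\boldsymbol x^T\boldsymbol A\boldsymbol x)^{1/2}$ [2] using a quadratic surrogate with a rank-one curvature correction. A step costs two matrix-vector products and has the form
$$\boldsymbol x_{k+1}\propto \boldsymbol A(\boldsymbol A-\tau_k\boldsymbol I)\boldsymbol x_k .$$
They prove global convergence and interpret the motion of $\tau_k$ as a peeling of successive eigenspaces, which could overcome the linear rate of the power method. They also argue that the method is insensitive to diagonal shifts. Their analysis does not determine the resulting speed-up. An extension to generalized eigenproblems appears in [11].

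**Two-Cycles of Gradient and Restarted Krylov Methods.** Akaike [1] showed that steepest descent on a quadratic tends to a two-cycle, and Forsythe [6] extended the underlying monotonicity to restarted conjugate gradients. Pronzato, Wynn, and Zhigljavsky [13] treated gradient methods in Hilbert space and the stability of their cycles. Yu [15] determined the essential best rate of steepest descent on a fixed matrix. These two papers are the closest precedents for the ceiling proved here.

Colbrook, Stepaniants, and Townsend [3] recently resolved Forsythe's conjecture; see also Faber et al. [5]. They credit Zhuk with convergence of the restart polynomials, and with local stability under a strict inequality on the remaining spectrum. All these results concern a fixed operator and an iteration defined by exact orthogonality.

Near convergence, Split-Merge alternates an approximate exact-line-search step with a short step. Inserting short steps is a known way to break the two-cycle of steepest descent [8], so it is not evident that Split-Merge should cycle at all.

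**Random Starts and Large Matrices.** Gap-free bounds for the power and Lanczos methods are due to Kuczyński and Woźniakowski [9]. Deift and Trogdon [4] studied halting times of the power method on sample covariance matrices. On such matrices, a long phase precedes the isolation of the top eigenvector. An asymptotic rate for a fixed matrix does not describe this phase, so we need estimates uniform in both the iteration count and the matrix.

The contributions are as follows. They assume exact arithmetic and the condition (2.1) on the safeguard, and they concern spectra close to a law satisfying Assumption 2.3.

- *Locking and Uniform Stability.* For such a law, the roots converge to a two-cycle (Theorem 4.2). The cycle is stable uniformly in the dimension and the gap (Theorem 4.3). The root therefore settles near two values after a bounded number of steps.
- *An Exact Time Change.* After that transient, the error of Split-Merge at step $k$ lies between the errors of the power method at times $2(S\pm\delta)k$, from the same starting vector (Theorem 5.1). This is a deterministic statement about each instance, and it limits the best case as well as the worst. Corollary 5.2 gives the consequence for Gaussian starts.
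- *A Sharp Ceiling.* If the spectrum fills $(\lambda_1/3,\lambda_1)$, then $2+\sqrt2\le S\le S_*=6.328\ldots$, and all intermediate values occur (Theorem 6.1).
- *The Cost of a Shift.* If the spectrum fills $(0,\lambda_1)$, a shift by $\eta\lambda_1\boldsymbol I$ with $\eta\ge1$ leaves a speed-up between $1$ and $2+O(1/\eta)$ over the unshifted power method (Proposition 6.2).

Section 2 rewrites the algorithm as a recursion on measures. Section 3 classifies its cycles, and Section 4 proves locking and stability. Section 5 establishes the time change. Section 6 treats sharpness and shifts, and Section 7 concludes.

**Notation.** The spectral variable is $\lambda$, and $m(\varphi)=\int\varphi\,dm$. We write $t_+=\max\{t,0\}$. The Wasserstein-1 distance $W$ metrizes weak convergence of probability measures on $[0,1]$. If $m$ has mean $a$ and variance $s^2>0$, its *residual measure* is the probability measure $(\lambda-a)^2m/s^2$. Positive constants $c,C$ may change from line to line.

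## 2. Preliminaries

We consider the algorithm of [10, Section 4] with stopping tolerance zero and safeguard $\epsilon_\sigma$. It commutes with the rescaling $(\boldsymbol A,\boldsymbol x)\mapsto(\boldsymbol A/\lambda_1,\boldsymbol x/\sqrt{\lambda_1})$, so we normalize $\lambda_1=1$.

Fix an interval $E=[\ell,1]$ containing the spectrum, with $0\le\ell<1$. The choice $\ell=0$ is always allowed; positive $\ell$ is needed only for shifts. Throughout, we assume
$$0<\epsilon_\sigma\le \underline h:=(1-\ell)^2/1000. \tag{2.1}$$
The value suggested in [10] is $\epsilon_\sigma=10^{-10}$.

Let $(\lambda_i,\boldsymbol q_i)$ be orthonormal eigenpairs of $\boldsymbol A$. The *datum* of $(\boldsymbol A,\boldsymbol x_0)$ is the pair
$$\xi=\sum_i\frac{(\boldsymbol q_i^T\boldsymbol x_0)^2}{\|\boldsymbol x_0\|^2}\,\delta_{\lambda_i},\qquad \mu_0=2(\boldsymbol x_0^T\boldsymbol A\boldsymbol x_0)^{1/2}.$$
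Let $\pi_k$ be the probability measure with weights proportional to $\lambda_i(\boldsymbol q_i^T\boldsymbol x_k)^2$, and let $\beta_k^2$ be its variance. The scalars $\alpha_k$ and $\gamma_k$ of [10] are the means of $\pi_k$ and of its residual measure, and $\mu_k=2(\boldsymbol x_k^T\boldsymbol A\boldsymbol x_k)^{1/2}$. Writing $b_k$ for the product $\rho_k\mu_k$ of [10], set
$$b_k=\max\Big\{\mu_k,\alpha_k,\frac{\gamma_k}{1-\epsilon_\sigma}\Big\},\quad d_k=b_k-\gamma_k,\quad \tau_k=\alpha_k-d_k,\quad g_k=1+\frac{\lambda-\alpha_k}{d_k}. \tag{2.2}$$
The update is $\boldsymbol x_{k+1}=\mu_k^{-1}\boldsymbol Ag_k(\boldsymbol A)\boldsymbol x_k$. Hence
$$\pi_0=\frac{\lambda\xi}{\xi(\lambda)},\qquad \mu_{k+1}^2=\pi_k(\lambda^2g_k^2),\qquad \pi_{k+1}=\frac{\lambda^2g_k^2\,\pi_k}{\mu_{k+1}^2}. \tag{2.3}$$

These equations define an *orbit* for every probability measure $\xi$ on $E$ with $\xi(\lambda)>0$ and every $\mu_0\in(0,\infty]$. For $\mu_0=\infty$ we put $g_0=1$. The orbit stops only if some $\beta_k$ vanishes. Data carry the product of the weak topology and the usual topology of $(0,\infty]$.

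It is convenient to observe the iteration between its two multiplications. For $k\ge1$, let $m_k$ be the probability measure proportional to $g_{k-1}^2\pi_{k-1}$. Denote its mean, variance, and residual measure by $a_k$, $s_k^2$, and $\nu_k$. With $p_k=\lambda(\lambda-\tau_k)$,
$$\pi_k\propto\lambda^2m_k,\qquad m_{k+1}\propto p_k^2m_k .$$
These measures have no mass at zero, so $s_k>0$ if and only if $\beta_k>0$.

**Lemma 2.1 (Monotonicity of the Means).** *Along every orbit, $d_k\ge\epsilon_\sigma\alpha_k$ and $\tau_k\le1-\epsilon_\sigma$. For $k\ge1$,*
$$a_k+s_k^2\le\alpha_k\le a_{k+1},\qquad m_k(\lambda^2)\beta_k^2\le s_k^2,\qquad \mu_{k+1}\le\alpha_{k+1}+\frac{\beta_k^2}{2d_k^2}.$$

*Proof.* The first two claims follow from $\gamma_k\le(1-\epsilon_\sigma)b_k$ and $b_k\ge\alpha_k$. By Cauchy–Schwarz,
$$\alpha_k=\frac{m_k(\lambda^3)}{m_k(\lambda^2)}\ge\frac{m_k(\lambda^2)}{a_k}\ge a_k+s_k^2 .$$
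Put $t=\beta_k/d_k$. Then $\pi_k(g_k^2)=1+t^2$, and
$$(1+t^2)(a_{k+1}-\alpha_k)=t^2(2d_k+\gamma_k-\alpha_k)=t^2(d_k+b_k-\alpha_k)\ge0 .$$
Next, $m_k(\lambda^2)\beta_k^2\le m_k(\lambda^2(\lambda-a_k)^2)\le s_k^2$. Finally, Jensen's inequality gives $\mu_{k+1}^2=(1+t^2)m_{k+1}(\lambda^2)\le(1+t^2)\alpha_{k+1}^2$. ∎

In particular, $\sum_ks_k^2\le1$ whatever the gap. The next lemma shows that recentering a residual measure costs only this summable amount.

**Lemma 2.2 (Reweighting).** *Let $m$ be a probability measure on $[0,1]$ with variance $s^2>0$ and residual measure $\nu$. Let $q,\varphi$ be polynomials with $m(q^2)\ge c$. Let $s'^2$ and $\nu'$ be the variance and residual measure of $q^2m/m(q^2)$, and put $H=m(q^2)s'^2/s^2$. Then*
$$H\le\nu(q^2),\qquad H\nu'(\varphi)=\nu(q^2\varphi)+O(s^2),$$
*where $H\nu'=0$ if $s'=0$. The implied constant depends only on $c$ and on bounds for the degrees and coefficients of $q,\varphi$.*

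*Proof.* Let $a,a'$ be the two means. The inequality holds because the mean minimizes the mean squared deviation. For Lipschitz $\psi$,
$$|m((\lambda-a)\psi)|=|m((\lambda-a)(\psi-\psi(a)))|\le \operatorname{Lip}(\psi)\,s^2 .$$
Taking $\psi=q^2$ gives $a'-a=O(s^2)$. Taking $\psi=q^2\varphi$ and expanding about $a$ then gives
$$s^2H\nu'(\varphi)=m((\lambda-a')^2q^2\varphi)=s^2\nu(q^2\varphi)+O(s^4).\qquad∎$$

**Assumption 2.3 (Filled Spectrum).** The probability measure $\xi^*$ on $E$ has no atom at $1$. On each compact subinterval of $(\max\{\ell,1/3\},1)$, it dominates a positive multiple of Lebesgue measure.

## 3. The Two-Cycles and Their Speeds

Two consecutive steps apply a quartic with a double zero at the origin.

**Definition 3.1.** A pair $(\bar\tau_0,\bar\tau_1)$ is a *cycle on $E$* if the polynomial $Q=\lambda^2(\lambda-\bar\tau_0)(\lambda-\bar\tau_1)$ and the level $h=Q(1)$ satisfy
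$$|Q|\le h\ \text{ on }E,\qquad \{\lambda\in E:Q(\lambda)=h\}=\{z,1\},\qquad z<\bar\tau_0,\bar\tau_1<1$$
for some $z$. Its *speed* is
$$S=\frac{Q'(1)}{4Q(1)}=\frac14\Big(2+\frac1{1-\bar\tau_0}+\frac1{1-\bar\tau_1}\Big). \tag{3.1}$$

Barred quantities are extended with period two. Put $\bar p_k=\lambda(\lambda-\bar\tau_k)$, and let $\bar\nu_k$ be the unique probability measure on $\{z,1\}$ with $\bar\nu_k(\lambda\bar p_k)=0$. Both of its weights are positive.

Since $\bar p_k-\bar p_{k+1}$ is a multiple of $\lambda$, we have $\bar\nu_k(\bar p_k^2)=\bar\nu_k(Q)=h$. Also $\bar\nu_k(\bar p_k^2\lambda\bar p_{k+1})=h\bar\nu_k(\lambda\bar p_k)=0$. Therefore
$$\bar p_k^2\,\bar\nu_k=h\,\bar\nu_{k+1}. \tag{3.2}$$
A monic quadratic has maximum modulus at least $L^2/8$ on an interval of length $L$. Applying this on $[\max\{\ell,1/2\},1]$ gives
$$1-\bar\tau_k\ge h\ge(1-\ell)^2/128>7\underline h. \tag{3.3}$$

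Define
$$w_*=\frac{\sqrt3+\sqrt{2\sqrt3}}3,\qquad y_*=w_*+\sqrt{w_*^2+w_*}=2.820\ldots,$$
$$S_*=\tfrac12(y_*-1)^2(y_*+1)=6.328\ldots. \tag{3.4}$$

**Lemma 3.2 (Classification).** *Let $0<\tau\le\tau'<1$, $Q=\lambda^2(\lambda-\tau)(\lambda-\tau')$, and $h=Q(1)$. Suppose that $|Q|\le h$ on $[1/3,1]$ and $Q(z)=h$ for some $z\in(0,\tau)$. Then $(\tau,\tau')$ is a cycle on $[0,1]$, and $z>1/3$. The speeds of the cycles on $[0,1]$ form exactly the interval $[2+\sqrt2,S_*]$.*

*Proof.* Write $Q'=4\lambda(\lambda-u)(\lambda-v)$ with $0<u<\tau\le v\le\tau'$. Put $t=v/u$ and $w=(2t-1)/3$. Integration gives
$$u^{-4}Q(uy)=y^2\big(y^2-2(w+1)y+3w+1\big)=w+(y-1)^2(y^2-2wy-w). \tag{3.5}$$
The roots are real and $w>0$, so $w\ge1$, that is, $t\ge2$. Moreover,
$$Q(u)=wu^4\ge Q(z)=h,\qquad Q(v)=-u^4t^3(t-2)/3 .$$

If $v<1/3$, then $\tau+\tau'=4(u+v)/3<8/9$. This gives $h>1/9>Q(u)$, a contradiction. Thus $v\ge1/3$ and $-Q(v)\le h\le Q(u)$, which implies $t^4-2t^3-2t+1\le0$. After division by $t^2$, this becomes $t+1/t\le1+\sqrt3$, or equivalently $w\le w_*$.

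Let $y(w)=w+\sqrt{w^2+w}$. By (3.5), the inequality $Q(1)\le Q(u)$ gives $1/u\le y(w)\le y_*<3$. Hence $u>1/3$, so $Q(u)=h$. It follows that $z=u=1/y(w)$ and that $(\tau,\tau')$ is a cycle on $[0,1]$.

Conversely, take $w\in[1,w_*]$ and $u=1/y(w)$, and define $Q$ by (3.5). Its nonzero roots lie in $(u,1)$, and $Q(u)=Q(1)\ge-Q(v)$. It therefore defines a cycle.

Finally, $y=y(w)$ satisfies $w=y^2/(2y+1)$. Differentiating (3.5) gives
$$S=\frac{y(y-1)^2(y-w)}{2w}=\frac{(y-1)^2(y+1)}2 .$$
This increases from $2+\sqrt2$ to $S_*$ as $y$ runs through $[1+\sqrt2,y_*]$. ∎

**Remark 3.3 (The Fastest Cycle Is Marginal).** At speed $S_*$ the roots are approximately $0.607$ and $0.952$, and $Q$ reaches $-h$ between them. The corresponding spectral component is not damped relative to the top of the spectrum. The stability proof must cover this case.

## 4. Locking of the Split-Merge Roots

For $k\ge1$, define
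$$h_k=\frac{m_k(p_k^2)s_{k+1}^2}{s_k^2},\quad P_k=p_kp_{k+1},\quad D_k=\nu_k\big((P_k-h_k)^2\big),\quad \chi_k=1-a_k+(\mu_k-1)_+ .$$
The quantity $D_k$ measures the failure to be two-periodic, and $\chi_k$ measures the distance to the top of the spectrum. A small $\chi_k$ does not require any alignment with the dominant eigenvector. When $h_k>0$, we have the exact identity
$$\frac{m_{k+1}}{s_{k+1}^2}=\frac{p_k^2}{h_k}\,\frac{m_k}{s_k^2}. \tag{4.1}$$

### 4.1. Convergence

The relations (4.4) and (4.5) below are perturbed, weighted versions of known identities for restarted conjugate gradients. The first goes back to Akaike and Forsythe [1, 6]. For the cancellation in the second, see [3, Lemma 2.1] and [5, Lemma 2.1]. What we need in addition is an error bound free of the gap.

**Lemma 4.1 (Almost Monotone Level).** *There is $\chi_*>0$ with the following property. Suppose that $\chi_K\le\chi_*$ and $h_K\ge3\underline h$ for some $K\ge1$. Then the orbit is infinite. For $k\ge K$, we have $|\tau_k|\le C$, $2\underline h\le h_k\le C$, and*
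$$h_k\nu_{k+1}(\varphi)=\nu_k(p_k^2\varphi)+O(e_k), \tag{4.2}$$
$$\nu_k(\lambda p_k)=O(e_k),\qquad \nu_k(P_k-h_k)=O(e_k), \tag{4.3}$$
$$h_k(h_{k+1}-h_k)=D_k+O(e_k), \tag{4.4}$$
$$\tau_{k+2}-\tau_k=\kappa_k\,\nu_k\big((P_k-h_k)^2\lambda p_k\big)+O(e_k),\qquad 0<\kappa_k\le C. \tag{4.5}$$
*Here $e_k\ge0$ and $\sum_{k\ge K}e_k\le C\chi_K$. The constants depend only on $\ell$, $\epsilon_\sigma$, and, in (4.2), on bounds for the degree and coefficients of the polynomial $\varphi$.*

*Proof.* Take $\chi_*\le1/2$ and set $\iota_k=s_k^2+(\mu_k-\alpha_k)_+$. For as long as the orbit exists, Lemma 2.1 gives
$$d_k\ge\epsilon_\sigma/2,\qquad \beta_k\le2s_k,\qquad \sum_{k\ge K}\iota_k\le C\chi_K .$$
Thus $\tau_k$ is bounded, and $m_k(p_k^2)=m_k(\lambda^2)\pi_k((\lambda-\tau_k)^2)\ge d_k^2/4$. Lemma 2.2 with $q=p_k$ yields (4.2) with error $O(\iota_k)$, as well as $h_k\le\nu_k(p_k^2)\le C$. With $q=\lambda$ and $\varphi=\lambda-\gamma_k$, it yields
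$$\nu_k(\lambda^2(\lambda-\gamma_k))=O(\iota_k). \tag{4.6}$$

We next show that the safeguard is inactive whenever $h_k\ge2\underline h$. The residual measure of $\pi_k$ has mean $\gamma_k$ and variance at most $1-\gamma_k$. Together with $m_k(\lambda^2)\beta_k^2\le s_k^2$, this gives
$$h_k\le s_k^{-2}m_k\big(p_k^2(\lambda-\alpha_k)^2\big)\le1-\gamma_k+(\gamma_k-\tau_k)^2 .$$
If $b_k=\gamma_k/(1-\epsilon_\sigma)$, then $1-\gamma_k\le\epsilon_\sigma+\chi_K$ and $0\le\gamma_k-\tau_k=b_k-\alpha_k\le2\epsilon_\sigma+\chi_K$. By (2.1), this forces $h_k<2\underline h$ when $\chi_*$ is small.

Suppose inductively that $h_j\ge2\underline h$ for $K\le j\le k$. Then $s_{k+1}>0$, so the next step is defined. Since the safeguard is inactive, $0\le\gamma_k-\tau_k\le\iota_k$, and (4.6) gives $\nu_k(\lambda p_k)=O(\iota_k)$. Using $P_k=p_k^2+(\tau_k-\tau_{k+1})\lambda p_k$ and (4.2), we obtain
$$\nu_k(P_k)=h_k+O(\iota_k),\qquad \nu_k(P_k^2)=h_kh_{k+1}+O(\iota_k+\iota_{k+1}).$$
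Expanding $D_k$ proves (4.4) with error $O(\iota_k+\iota_{k+1})$. Summation gives $h_{k+1}\ge3\underline h-C\chi_K\ge2\underline h$ for small $\chi_*$, which closes the induction. Set $e_k=\iota_k+\iota_{k+1}+\iota_{k+2}$.

Two applications of (4.2) give
$$h_kh_{k+1}\nu_{k+2}(\varphi)=\nu_k(P_k^2\varphi)+O(e_k). \tag{4.7}$$
Take $\varphi=\lambda p_k=\lambda p_{k+2}+(\tau_{k+2}-\tau_k)\lambda^2$. The left side equals
$$h_kh_{k+1}\nu_{k+2}(\lambda^2)(\tau_{k+2}-\tau_k)+O(e_k).$$
On the right side, $P_k^2$ may be replaced by $(P_k-h_k)^2$. Indeed, both $\nu_k(\lambda p_k)$ and
$$\nu_k(P_k\lambda p_k)=h_k\nu_{k+1}(\lambda p_{k+1})+O(\iota_k)$$
are $O(e_k)$. Finally, $2\underline h\le\nu_{k+2}(p_{k+2}^2)\le C\nu_{k+2}(\lambda^2)$. This proves (4.5). ∎

**Theorem 4.2 (Convergence to a Cycle).** *Let $\xi^*$ satisfy Assumption 2.3, and let $\mu^*\in(0,\infty]$. The orbit of $(\xi^*,\mu^*)$ is infinite and $\chi_k\to0$. There is a cycle on $E$ such that $\tau_k-\bar\tau_k\to0$ and $W(\nu_k,\bar\nu_k)\to0$.*

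*Proof.* Each $\pi_k$ is a nonzero polynomial multiple of $\xi^*$, so the orbit is infinite. By Lemma 2.1, $a_k$ and $\alpha_k$ increase to a common limit $a$, while $\beta_k\to0$ and $\limsup\mu_k\le a$. Suppose $a<1$. Then $g_k\ge1$ on $[(1+a)/2,1]$, and (2.3) makes the positive $\pi_k$-mass of this interval grow geometrically. This is impossible. Hence $a=1$ and $\chi_k\to0$.

Choose a compact interval $I\subset(\max\{\ell,1/2\},1)$ of length $0.49(1-\ell)$. The extremal property of Legendre polynomials [14] gives
$$\int_Iq^2\,d\lambda\ge c_I(|I|/4)^{2j}$$
for every monic $q$ of degree $j$. Since $m_1\propto g_0^2\lambda\xi^*$ and $\lambda\ge1/2$ on $I$, identity (4.1) implies
$$h_1\cdots h_k=s_1^{-2}m_1\Big((\lambda-a_{k+1})^2\prod_{j=1}^kp_j^2\Big)\ge c\,(|I|^2/64)^k .$$
Because $|I|^2/64>3\underline h$, we have $h_k\ge3\underline h$ infinitely often. Lemma 4.1 therefore applies at some index.

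By (4.4), $\sum D_k<\infty$ and $h_k$ converges to some $h>0$. By (4.5), the even and odd roots converge, say to $\bar\tau_0$ and $\bar\tau_1$. Let $Q=\lim P_k$.

We claim that $|Q|\le h$ on $[\max\{\ell,1/3\},1]$. Otherwise $|Q|>h$ on a nondegenerate compact subinterval of its interior. By (4.1) and $a_k\to1$, the $\nu_k$-mass of that subinterval would be unbounded.

Let $\nu$ be a weak limit point of $\nu_{2k}$. It is supported on $\{Q=h\}\cap E$ because $D_k\to0$, and $\nu(\lambda^2(\lambda-\bar\tau_0))=0$ by (4.3). Its support avoids $0$ and $\bar\tau_0$, so it contains points $z<\bar\tau_0<z'$. Since $Q$ is positive at both, also $z<\bar\tau_1<z'$. The polynomial $Q$ is strictly increasing beyond its largest root and $Q(1)\le h$. Hence $z'=1$.

If $\ell\le1/3$, Lemma 3.2 shows that the limit is a cycle on $E$. If $\ell>1/3$, we already know $|Q|\le h$ on $E$, and $z$ is unique because $Q$ is strictly unimodal between $0$ and its smaller positive root. In both cases $\nu=\bar\nu_0$. The odd subsequence is treated in the same way. ∎

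We write $S(\xi^*,\mu^*)$ for the speed of this cycle. It may also depend on $\epsilon_\sigma$.

### 4.2. Uniform Stability

By continuity, a finite matrix follows the limiting orbit for a bounded number of steps. The next theorem controls it for all later steps.

**Theorem 4.3 (Gap-Free Stability).** *Fix a cycle on $E$ and $\varepsilon>0$. There is $\varepsilon'>0$ such that every orbit satisfying $\chi_K+W(\nu_K,\bar\nu_0)<\varepsilon'$ for some $K\ge1$ is infinite and satisfies*
$$|\tau_{K+j}-\bar\tau_j|+W(\nu_{K+j},\bar\nu_j)\le\varepsilon\qquad\text{for all }j\ge0 .$$

*Proof.* Consider any sequence of orbits along which $\chi_K+W(\nu_K,\bar\nu_0)\to0$, and relabel $K$ as $0$. Write $o(1)$ for quantities that vanish along this sequence, uniformly in $k$. Constants may depend on the cycle. With $W_k=W(\nu_k,\bar\nu_k)$, it suffices to prove $|\tau_k-\bar\tau_k|+W_k=o(1)$.

*Step 1: Initial estimates.* Relations (4.2) and (4.6) at the initial index require only that $\chi_0$ be small. By (4.6), $\gamma_0\to\bar\tau_0$. Then (3.3) gives $b_0\to1$, so $\tau_0\to\bar\tau_0$. By (4.2) and (3.2), $h_0\to h$ and $\nu_1\to\bar\nu_1$. Repeating the argument gives $\tau_1\to\bar\tau_1$.

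Since $h>7\underline h$, Lemma 4.1 applies, and $\sum e_k=o(1)$. Put $X_k=\sum_{j<k}D_j$. By (4.4) and (4.5), $X_\infty\le C$ and
$$cX_k-o(1)\le h_k-h\le CX_k+o(1),\qquad |\tau_k-\bar\tau_k|+|\tau_{k+1}-\bar\tau_{k+1}|\le CX_k+o(1). \tag{4.8}$$

*Step 2: Summation by parts.* Let
$$L_k=\nu_k(h-Q)\ge0,\qquad G_k=\frac{\nu_k\big((P_k-h_k)^2(P_k+h_k)\big)}{h_kh_{k+1}} .$$
Apply (4.7) with $\varphi=P_k-h_k$. Since $\nu_k(P_k-h_k)=O(e_k)$, we obtain
$$(\nu_{k+2}-\nu_k)(P_k)=G_k+O(e_k).$$
For $\Phi_k=(\nu_k-\bar\nu_k)(P_k)$, it follows from (4.5) that
$$\begin{aligned}\Phi_{k+2}-\Phi_k&=(\nu_{k+2}-\nu_k)(P_k)+(\nu_{k+2}-\bar\nu_k)(P_{k+2}-P_k)\\&=G_k+O\big(W_{k+2}(D_k+D_{k+1})+e_k+e_{k+1}\big).\end{aligned}$$
Also $\Phi_0,\Phi_1=o(1)$, and (4.8) gives $\Phi_k=-L_k+O(W_kX_k)+o(1)$. Summing over one parity yields
$$L_k+\sum_{\substack{j<k\\ j\equiv k\ (\mathrm{mod}\ 2)}}G_j\le CX_k\max_{j\le k}W_j+o(1). \tag{4.9}$$

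Since $|G_j|\le CD_j$, relations (4.9), (4.3), and (4.8) imply
$$L_k+|\nu_k(\lambda\bar p_k)|\le CX_k+o(1). \tag{4.10}$$
Among probability measures on $E$, the left side vanishes only at $\bar\nu_k$. By compactness, $W_k$ is small whenever that side is small. It therefore remains to prove $X_\infty=o(1)$.

We also have $\nu_k((h-Q)^2)\le2hL_k$. With (4.8) and (4.10), this gives $D_k\le CX_k+o(1)$, and hence
$$X_{k+1}\le CX_k+o(1). \tag{4.11}$$

*Step 3: The contribution away from the negative lobe of $Q$.* Suppose that $X_\infty>\delta$ along a subsequence, where $\delta>0$ may be taken as small as we wish. Let $N$ be the first index with $X_N>\delta$. Below, $\omega$ denotes quantities that depend only on $\delta$ and the fixed constants, and that tend to zero with $\delta$. Far enough along the subsequence, (4.11) and (4.10) give
$$X_{N+2}\le C\delta,\qquad \max_{j\le N+2}W_j\le\omega .$$

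Let $J=\{\lambda\in E:Q(\lambda)\le-h/2\}$, which may be empty. Split the integral defining $D_k$ as $D_k^{\rm in}+D_k^{\rm out}$, over $J$ and its complement. Put $Y_k=\sum_{j<k}D_j^{\rm out}$.

For $j\le N$ and small $\delta$, we have $P_j+h_j\ge h/4$ off $J$ and $P_j+h_j\ge-C\delta$ on $J$. Thus $G_j\ge cD_j^{\rm out}-C\delta D_j$. Adding (4.9) at $k+1$ and $k+2$, and using (4.11), gives
$$Y_{k+1}\le\omega X_k+o(1),\qquad k\le N. \tag{4.12}$$

*Step 4: The contribution of the negative lobe.* The compact set $J$ lies strictly between $\bar\tau_0$ and $\bar\tau_1$. For small $\delta$, it also lies strictly between $\tau_j$ and $\tau_{j+1}$ for $j\le N$. The part of the integral in (4.5) over $J$ therefore raises the smaller root and lowers the larger one. Only the remaining part can move a root away from $J$, so
$$|\lambda-\tau_j|\le|\lambda-\bar\tau_j|+CY_j+o(1),\qquad\lambda\in J,\ j\le N .$$
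For $k<N$, (4.12) now gives $|P_k|\le h+\omega X_k+o(1)$ on $J$. On the other hand, $h_k,h_{k+1}\ge h+cX_k-o(1)$. By (4.1), for small $\delta$,
$$\frac{d\nu_{k+2}}{d\nu_k}=\frac{P_k^2}{h_kh_{k+1}}\Big(\frac{\lambda-a_{k+2}}{\lambda-a_k}\Big)^2\le1-cX_k+o(1)\qquad\text{on }J .$$
Here we used $a_k=1-o(1)$ and $1\notin J$.

The masses $M_k=\nu_k(J)$ satisfy $cM_k\le D_k^{\rm in}\le CM_k$ for $k<N$, and $M_0+M_1=o(1)$. Summing $M_{k+2}-M_k\le(-cX_k+o(1))M_k$ over $k<N$ gives $\sum_{k<N}X_kD_k^{\rm in}=o(1)$. By (4.11), the same holds with $X_{k+1}$ in place of $X_k$. Consequently,
$$X_N^2\le2\sum_{k<N}X_{k+1}D_k\le2X_NY_N+o(1)\le\omega X_N^2+o(1).$$
Choose $\delta$ so that $\omega<1/2$. This contradicts $X_N>\delta$. ∎

## 5. Split-Merge as a Time-Changed Power Method

Let $\theta_k$ be the angle between the Split-Merge iterate $\boldsymbol x_k$ and the dominant eigenspace. For real $t\ge0$, let $T(t)$ be the tangent of the corresponding angle for $\boldsymbol A^t\boldsymbol x_0$.

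**Theorem 5.1 (Uniform Time Change).** *Assume (2.1). Let $\xi^*$ satisfy Assumption 2.3, let $\mu^*\in(0,\infty]$, and put $S=S(\xi^*,\mu^*)$. For every $\delta\in(0,1)$, there are an integer $k_0$ and a neighborhood $\mathcal N$ of $(\xi^*,\mu^*)$ with the following properties.*

*(i) Every orbit starting in $\mathcal N$ is infinite and satisfies $|\tau_k-\bar\tau_k|\le\delta$ for $k\ge k_0$.*

*(ii) Let $\boldsymbol A$ be a PSD matrix of any order with normalized spectrum in $E$. Suppose that $\boldsymbol x_0$ has a nonzero dominant component and that the datum of $(\boldsymbol A,\boldsymbol x_0)$ lies in $\mathcal N$. Then*
$$T\big(2(S+\delta)k\big)\le\tan\theta_k\le T\big(2(S-\delta)k\big)\qquad\text{for all }k\ge k_0. \tag{5.1}$$

*If $\ell=0$, then $2+\sqrt2\le S\le S_*$.*

*Proof.* The last assertion follows from Lemma 3.2.

*Step 1: Choice of the neighborhood.* Let $c_0=\frac12\min_j\bar\nu_j(\{1\})$. Choose $0<r\le\epsilon_\sigma/2$, and then $0<\varepsilon\le\delta$, so small that the following two conditions hold for $j=0,1$:

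- If $\lambda\in(1-r,1)$ and $|\tau-\bar\tau_j|\le\varepsilon$, then $|\lambda/(\lambda-\tau)-1/(1-\bar\tau_j)|\le\delta$.
- If $W(\nu,\bar\nu_j)\le\varepsilon$, then $\nu((1-r,1])\ge c_0$.

Put $U=(1-r,1)$ and $B=[\ell,1-r]$. By Theorem 4.2, there is an even $K$ at which the reference orbit satisfies both the hypothesis of Theorem 4.3 and $1-a_K<c_0r^2/8$.

Any fixed number of steps depends continuously on the datum near $(\xi^*,\mu^*)$. Indeed, the steps involve only $1/\mu_0$ and finitely many moments, and no denominator vanishes on the reference orbit. Both strict inequalities therefore hold on a neighborhood $\mathcal N$, and Theorem 4.3 proves (i). We shrink $\mathcal N$ so that $\int_U(1-\lambda)\,d\xi\ge c$ on it. All constants below are uniform over $\mathcal N$.

*Step 2: The filter near the top.* The iterate $\boldsymbol x_k$ is proportional to $\varphi_k(\boldsymbol A)\boldsymbol x_0$, where
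$$\varphi_k=\prod_{j<k}\frac{\lambda g_j(\lambda)}{g_j(1)},\qquad \tan^2\theta_k=\frac1{\xi(\{1\})}\int_{B\cup U}\varphi_k^2\,d\xi .$$
Fix $\lambda\in U$. By the mean value theorem in $\log\lambda$, the $j$th factor equals $\lambda^{n_j}$, where $n_j=1+\tilde\lambda/(\tilde\lambda-\tau_j)$ for some $\tilde\lambda\in U$. Lemma 2.1 gives $1\le n_j\le1+2/\epsilon_\sigma$. For $j\ge K$, the exponent $n_j$ is within $\delta$ of $1+1/(1-\bar\tau_j)$. By (3.1),
$$\lambda^{(2S+\delta)k+C}\le\varphi_k(\lambda)\le\lambda^{(2S-\delta)k-C},\qquad\lambda\in U. \tag{5.2}$$

*Step 3: The rest of the spectrum.* Since $Q(z)=Q(1)$, the limiting filter does not damp all of $B$. We use the residual measure instead.

Let $k\ge K$ and $I_k=\int_U(1-\lambda)\,dm_k$. We have $1-a_k\le c_0r^2/8\le r/2$ and $1-a_k\le I_k+m_k(B)$. Since $\nu_k((1-r,1])\ge c_0$,
$$\begin{aligned}\frac{c_0r^2}4\,m_k(B)\le c_0s_k^2&\le\int_{(1-r,1]}(\lambda-a_k)^2\,dm_k\\&\le I_k+(1-a_k)^2\le I_k+\frac{c_0r^2}8\big(I_k+m_k(B)\big).\end{aligned}$$
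Thus $m_k(B)\le CI_k$. Because $\varphi_k^2\xi\propto\lambda m_k$, the function $\varphi=\varphi_k$ satisfies
$$\int_B\varphi^2\,d\xi\le C\int_U(1-\lambda)\varphi^2\,d\xi. \tag{5.3}$$
By the choice of $\mathcal N$, inequality (5.3) also holds for every nonnegative nondecreasing $\varphi$, including $\varphi=\lambda^t$.

*Step 4: Comparison.* Since $1+C(1-\lambda)\le\lambda^{-C}$, inequality (5.3) implies
$$\int_U\varphi^2\,d\xi\le\int_{B\cup U}\varphi^2\,d\xi\le\int_U\lambda^{-C}\varphi^2\,d\xi. \tag{5.4}$$
Let $R(t)=\xi(\{1\})^{-1}\int_U\lambda^{2t}\,d\xi$, a decreasing function. From (5.2) and (5.4),
$$R\big((2S+\delta)k+C\big)\le\tan^2\theta_k\le R\big((2S-\delta)k-C\big),\qquad R(t)\le T(t)^2\le R(t-C).$$
These inequalities give (5.1) as soon as $k\ge K$ and $\delta k\ge2C$. ∎

We now count matrix-vector products. Define
$$N_{\rm SM}(\epsilon)=2\min\{k:\tan\theta_k\le\epsilon\},\qquad N_{\rm PM}(\epsilon)=\min\{j\in\mathbb Z_{\ge0}:T(j)\le\epsilon\}.$$

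**Corollary 5.2 (Gaussian Starts).** *Let $0<\epsilon_\sigma\le10^{-3}$. Let $\boldsymbol A_n$ be nonzero PSD matrices of order $n$, possibly random, with $\lambda_1(\boldsymbol A_n)/n\to0$ in probability. Suppose that the empirical eigenvalue distribution of $\boldsymbol A_n/\lambda_1(\boldsymbol A_n)$ converges weakly in probability to a law $\xi^*$ satisfying Assumption 2.3 with $\ell=0$. Start both methods from the same independent standard Gaussian vector. Then*
$$\sup_{0<\epsilon\le1}\left|\frac{N_{\rm PM}(\epsilon)}{N_{\rm SM}(\epsilon)}-S\right|\to0\quad\text{in probability},\qquad S=S(\xi^*,\infty)\in[2+\sqrt2,S_*].$$

*Proof.* For continuous $\varphi$, the conditional variance of $n^{-1}\sum_i(\boldsymbol q_i^T\boldsymbol x_0)^2\varphi(\lambda_i/\lambda_1)$ given $\boldsymbol A_n$ is $O(1/n)$. Hence $\xi\to\xi^*$ in probability. After normalization, $\mu_0^2=4\|\boldsymbol x_0\|^2\xi(\lambda)/\lambda_1\to\infty$ in probability. For each $\delta$, (5.1) therefore holds with probability tending to one.

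For fixed $k$, the spectral measure of $\boldsymbol x_k$ converges to a measure with no atom at $1$, so $\tan\theta_k\to\infty$ in probability. Thus $k=N_{\rm SM}(\epsilon)/2$ tends to infinity in probability, uniformly for $\epsilon\le1$. It is finite by (5.1). Applying (5.1) at $k-1$ and $k$, and using that $T$ is nonincreasing, gives
$$2(S-\delta)(k-1)<N_{\rm PM}(\epsilon)\le2(S+\delta)k+1 .$$
Divide by $2k$ and let $\delta\to0$. ∎

**Remark 5.3 (Sample Covariance Matrices).** Consider the sample covariance matrix of $N$ standard Gaussian vectors in $\mathbb R^n$, with $n/N\to y\in[1/13,13]$. Its largest eigenvalue tends to $(1+\sqrt y)^2$ [7]. Its limiting law has a positive continuous density on $((1-\sqrt y)^2,(1+\sqrt y)^2)$ and no atom except possibly at zero [12]. The ratio of these endpoints is below $1/3$, so Corollary 5.2 applies.

**Remark 5.4 (No Late Acceleration).** Fix a matrix and starting vector covered by Theorem 5.1 (ii). Let $\lambda_2$ be the largest eigenvalue below $\lambda_1$ that is present in $\boldsymbol x_0$. Then (5.1) gives
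$$\liminf_{k\to\infty}(\tan\theta_k)^{1/(2k)}\ge(\lambda_2/\lambda_1)^{S+\delta}.$$
Peeling does not resume when the iteration begins to resolve individual eigenvalues.

**Remark 5.5 (Scope).** The neighborhood $\mathcal N$ and the time $k_0$ are not explicit, and their construction depends on $\epsilon_\sigma$. We therefore make no prediction for the particular test matrices of [10], some of which show speed-ups above $S_*$. The synthetic counts there are also not directly comparable with ours. For example, the power method is reported to stop after 873 products at gap $10^{-3}$, during which the second component shrinks only by a factor of about $0.42$.

## 6. Sharpness and Diagonal Shifts

Neither bound in Corollary 5.2 can be improved, even for laws with densities bounded above and below.

**Theorem 6.1 (Every Intermediate Speed Occurs).** *Let $\ell=0$ and $0<\epsilon_\sigma\le10^{-3}$. For every $S\in(2+\sqrt2,S_*)$, there is a law $\xi^*$ on $[0,1]$, with density bounded above and bounded away from zero, such that $S(\xi^*,\infty)=S$.*

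*Proof.* Fix any cycle on $[0,1]$, and write $\bar\nu_0=\vartheta\delta_z+(1-\vartheta)\delta_1$. For small $r>0$, put
$$\pi^{(r)}=(1-v-r^3)\,\mathrm{Unif}[1-r,1]+v\,\mathrm{Unif}[z-r,z+r]+2r^3\lambda\,d\lambda,\qquad v=\frac{\vartheta r^2}{12(1-\vartheta)(1-z)^2}.$$
The probability measure $\xi^{(r)}\propto\lambda^{-1}\pi^{(r)}$ has a density of the required kind.

For $\mu_0=\infty$ we have $m_1=\pi^{(r)}$ and $\mu_1\le1$. Also $a_1=1-r/2+O(r^2)$, so $\chi_1\to0$ as $r\to0$. The three components contribute
$$\frac{r^2}{12}(1+o(1)),\qquad \frac{\vartheta}{1-\vartheta}\,\frac{r^2}{12}(1+o(1)),\qquad O(r^3)$$
to the variance $s_1^2$. Hence $\nu_1\to\bar\nu_0$. By Theorem 4.3 with $K=1$, the speed $S(\xi^{(r)},\infty)$ tends to the speed of the chosen cycle. By Lemma 3.2, we obtain speeds arbitrarily close to both endpoints.

Theorem 5.1 (i) shows that $S(\cdot,\infty)$ is weakly continuous on the laws satisfying Assumption 2.3. The laws with densities bounded above and away from zero form a convex subset of these. The intermediate value theorem along a segment completes the proof. ∎

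Diagonal matrices whose entries are the quantiles of $\xi^*$ realize each of these speeds in Corollary 5.2.

The same theory quantifies the insensitivity to shifts discussed in [10, Section 5].

**Proposition 6.2 (The Cost of a Diagonal Shift).** *In Corollary 5.2, assume also that $\xi^*$ dominates a positive multiple of Lebesgue measure on each compact subinterval of $(0,1)$. Fix $\eta\ge1$ with $\epsilon_\sigma\le10^{-3}(1+\eta)^{-2}$. Run Split-Merge on $\boldsymbol A_n+\eta\lambda_1\boldsymbol I$ and the power method on $\boldsymbol A_n$. Then the ratio of product counts converges in the same sense to a constant $S_\eta$, and*
$$1\le S_\eta\le2+C/\eta$$
*with an absolute constant $C$.*

*Proof.* The shift maps the normalized eigenvalue $\lambda$ to $\ell+(1-\ell)\lambda$, where $\ell=\eta/(1+\eta)\ge1/2$. Theorem 5.1 applies on $[\ell,1]$ and gives a speed $S$ relative to the shifted power method.

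In the original variable, the shifted power method has filter $(\ell+(1-\ell)\lambda)^t$. This function is nondecreasing, and on $(1-r,1)$ it equals $\lambda^{(1-\ell+O(r))t}$. Thus (5.4) applies. Step 4 of the proof of Theorem 5.1 shows that, for small $\delta$ and uniformly for large $t$, its error lies between $T((1-\ell\pm\delta)t)$. The proof of Corollary 5.2 now gives the limit $S_\eta=(1-\ell)S$.

It remains to bound $S$. The inequality $v/u\ge2$ in the proof of Lemma 3.2 holds for any two roots in $(0,1)$. The local maximum of $Q$ therefore lies below $1/2$, and $z=\ell$. Put
$$t_j=\frac{1-\bar\tau_j}{1-\ell},\qquad \Sigma=t_0+t_1,\qquad \Pi=t_0t_1,\qquad c_\ell=\ell^{-2}-1\le3 .$$
The equation $Q(\ell)=Q(1)$ reads $\Sigma=1-c_\ell\Pi$. Since $4\Pi\le\Sigma^2\le1$, we obtain $1-c_\ell/4\le\Sigma\le1$.

At the midpoint of the two roots, the bound $|Q|\le Q(1)$ gives $\ell^2(\Sigma^2-4\Pi)\le4\Pi$. Hence $4\Pi\le\Sigma^2\le4(2+c_\ell)\Pi$, and
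$$1\le\frac{\Sigma}{4\Pi}=S_\eta-\frac{1-\ell}2\le\frac{2+c_\ell}{1-c_\ell/4}.$$
Both $1-\ell$ and $c_\ell$ are $O(1/\eta)$, which proves the claim. ∎

Within this range of shifts, the cost stays bounded, as argued in [10]. A large shift nevertheless reduces the advantage over the unshifted power method from at least $2+\sqrt2$ to at most about $2$.

## 7. Conclusion

On large matrices whose spectra fill the upper two thirds of $[0,\lambda_1]$ in the sense of Assumption 2.3, the adaptive root of Split-Merge settles into a two-cycle. From a Gaussian start, the algorithm then reproduces the error curve of the power method on a faster clock. The speed-up is at most $S_*=6.328\ldots$, and this constant is optimal. On these problems, no refinement of the analysis can give an unbounded gain; that would require a change to the iteration.

Three questions remain open: explicit bounds on the transient, the value of $S$ for specific laws such as Marchenko–Pastur, and the corresponding ceiling for surrogates of higher rank.
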